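# The Size of Hidden Curvature: How Many Bits Must a Hard Convex Bandit Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a family of convex functions must hide in order to be as hard as the class of all $1$-Lipschitz convex functions on the $d$-dimensional ball. Rajaraman and Han (2026) showed that the minimax regret of this class is $\Theta(\sqrt d\,n^{3/4})$ for $d^2\le n\le d^{10/3}$. They did so by hiding a $d\times d$ matrix, where earlier lower bounds hid only a vector. We prove that, throughout this range, $\widetilde\Theta(n^{3/4}/\sqrt d)$ hidden bits are necessary and sufficient. Some family of this description length attains the minimax rate, and *every* family with a polynomially shorter description has polynomially smaller regret. In particular, their $d^{4/3}\sqrt n$ bound cannot be reached at $n=d^{10/3}$ with fewer than $\widetilde\Omega(d^2)$ bits. For finding an $\varepsilon$-optimal action with $\varepsilon\ge d^{-1/4}$, the threshold is $\widetilde\Theta(d/\varepsilon^4)$ bits.

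Necessity comes from a learner that uses the family only to find one Gaussian preconditioner at a coarse accuracy. It then runs a perturbed-leader method on a sublevel set that it never learns. Sufficiency comes from a subsampling principle: a hard prior stays hard when it is compressed to the number of bits that a learner can collect. This principle also shows that, for any fixed $\gamma>0$, $d^{1+\gamma}$ bits already make convex bandits polynomially harder than linear bandits.

## 1 Introduction

Let $\mathbb B$ be the Euclidean unit ball, and let the action space be $\mathcal A=\mathbb B$ or $\mathcal A=\mathbb R^d$. Write $\mathcal F_d(\mathcal A)$ for the $1$-Lipschitz convex functions on $\mathcal A$ that have a minimizer $x^\star\in\mathbb B$. A learner adaptively chooses actions $a_t\in\mathcal A$ and observes
$$Y_t=f(a_t)+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}\sim N(0,1).$$
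We write $\mathcal H_t$ for the history, including the learner's random seed. We also put $f_\star=f(x^\star)$ and $\operatorname{err}(x)=f(x)-f_\star$.

A lower bound exhibits a family $\mathcal G\subseteq\mathcal F_d(\mathcal A)$ that is hard even for a learner who knows $\mathcal G$. We say that $\mathcal G$ *hides $m$ bits* if $|\mathcal G|\le2^m$. The classical $d\sqrt n$ bound hides $d$ bits. The stronger bounds of Rajaraman and Han (2026) hide a target vector together with a nuisance matrix of order $d^2$ entries, although the learner only wants a point in $\mathbb R^d$. Is all this nuisance needed, or could a cleverer family with $O(d)$ parameters be just as hard?

To make the question precise, define
$$\mathfrak R_n(d,m)=\sup_{\mathcal G\subseteq\mathcal F_d(\mathcal A),\ |\mathcal G|\le2^m}\ \inf_{\text{learner}}\ \max_{f\in\mathcal G}\ \mathbb E_f\sum_{t=1}^n\operatorname{err}(a_t).$$
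Similarly, let $\mathfrak N_\varepsilon(d,m)$ be the least number of queries with which, for every such $\mathcal G$, some learner outputs $\widehat a$ satisfying $\max_{f\in\mathcal G}\mathbb E_f\operatorname{err}(\widehat a)\le\varepsilon$. All results below hold for both action spaces. The constants $c,C>0$ are universal, and tildes hide powers of $\log(d/\varepsilon)$ or $\log n$.

**Theorem 1 (Estimation).** *Let $d\ge C$ and $0<\varepsilon\le c$. For every $m\ge1$,*
$$\mathfrak N_\varepsilon(d,m)\le\widetilde O\left(\frac{m^{1/3}d^{5/3}}{\varepsilon^{8/3}}+\frac{d^2}{\varepsilon^{7/2}}\right).$$
*Conversely, if $1\le k\le d$ and $m\ge Ckd\log(d/\varepsilon)$, then*
$$\mathfrak N_\varepsilon(d,m)\ge c\min\left\{\frac{\sqrt k\,d^2}{\varepsilon^2},\frac{d^2}{\varepsilon^4}\right\}.$$

**Theorem 2 (Regret).** *Let $d\ge C$ and $n\ge d^2$. For every $m\ge1$,*
$$\mathfrak R_n(d,m)\le\widetilde O\left(m^{1/7}d^{4/7}n^{9/14}+d^{8/15}n^{11/15}\right).$$
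*Conversely, if $1\le k\le d$ and $m\ge Ckd\log n$, then*
$$\mathfrak R_n(d,m)\ge c\min\left\{k^{1/3}d\sqrt n,\ \sqrt d\,n^{3/4}\right\}.$$

The method of Flaxman et al. (2005) achieves $O(d^2/\varepsilon^4)$ queries and $O(\sqrt d\,n^{3/4})$ regret on the whole class. In each theorem, the upper and lower bounds reach these rates at the same value of $m$, up to logarithms.

**Corollary 3 (The Critical Size).** *Let $d\ge C$.*

1. *Let $d^{-1/4}\le\varepsilon\le c$ and $m_\star=d/\varepsilon^4$. If $m\ge Cm_\star\log d$, then $\mathfrak N_\varepsilon(d,m)=\Theta(d^2/\varepsilon^4)$. If $d\le m\le m_\star$, then*
$$\mathfrak N_\varepsilon(d,m)\le\widetilde O\big((m/m_\star)^{1/8}\,d^2/\varepsilon^4\big).$$
2. *Let $d^2\le n\le d^{10/3}$ and $m_\star=n^{3/4}/\sqrt d$. If $m\ge Cm_\star\log d$, then $\mathfrak R_n(d,m)=\Theta(\sqrt d\,n^{3/4})$. If $d\le m\le m_\star$, then*
$$\mathfrak R_n(d,m)\le\widetilde O\big((m/m_\star)^{1/45}\sqrt d\,n^{3/4}\big).$$

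The lower bounds follow by taking $k=m_\star/d$, and the upper bounds by substitution. These are exactly the ranges in which Rajaraman and Han determine the minimax rate. Across each range, $m_\star$ grows from $d$ to $d^2$. At the far end their construction therefore has optimal size, up to logarithms. Anywhere polynomially past the near end, no packing of a $d$-dimensional parameter could have proved their theorem.

### 1.1 Related Work

The $d\sqrt n$ lower bounds for linear and quadratic losses use $2^{O(d)}$ functions (Dani et al., 2008; Shamir, 2013). The closest lower bound to ours is due to Nguyen and Do (2027), who confine the range of the hidden matrix to a known subspace. With $p$ remaining parameters, their family has long-horizon regret $\max\{d,p^{2/3}\}\sqrt n$, so its separation from linear bandits disappears at $p=d^{3/2}$. Theorem 2 gives $\widetilde\Omega(m^{1/3}d^{2/3}\sqrt n)$, which is polynomially larger for all sizes strictly between $d$ and $d^2$ on the polynomial scale.

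For the whole class, $\widetilde O(d^{3/2}\sqrt n)$ regret is achievable even against an adversary (Bakhtiari et al., 2026). Smaller exponents are known for a fixed loss. Obozov et al. (2027) survey these and prove the query bound $\widetilde O(d^{2+1/\sqrt2}/\varepsilon^2)$. No bound for the whole class can improve on Flaxman et al. in the ranges of Corollary 3.

We take from Obozov et al. the idea of using, at a fine accuracy, a Gaussian for which a coarse sublevel set has small width. At coarse level $\phi$, they obtain a fine cost of $\widetilde O(\phi^2d^2/\varepsilon^4)$ when that set is known or has a special shape. Their coarse stage costs $\widetilde O(d^3/\phi^2)$, which exceeds our entire budget. We need the same fine cost for an arbitrary unknown sublevel set, and a cheaper coarse stage.

The standard way to exploit a small family multiplies $\log|\mathcal G|$ by an information ratio or a decision-estimation coefficient (Russo and Van Roy, 2016; Foster et al., 2021). For convex losses that ratio can be $\widetilde\Omega(d^2)$ (Bakhtiari et al., 2025). A bound of the form $d\sqrt{mn}$ beats $\sqrt d\,n^{3/4}$ only when $m<\sqrt n/d$, which is less than $d$ in our range.

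### 1.2 Structure and Interpretation of the Bounds

*Why $m_\star$ bits suffice.* A query to the family of Rajaraman and Han leaks $O(1/d)$ bits. A learner with $d^2/\varepsilon^4$ queries therefore collects $O(d/\varepsilon^4)$ bits. It should be unable to distinguish their Gaussian prior from a random list of $2^{O(d/\varepsilon^4)}$ draws. We show that this holds even if the learner is handed the list.

*Why fewer do not.* After $n_0$ queries, regression over $\mathcal G$ predicts values at the learner's own query points with error $\sqrt{m/n_0}$. It then predicts gradients smoothed at radius $\phi$ with error $\sqrt{md/n_0}/\phi$. This is $\phi$ when $n_0=md/\phi^4$, which is enough to find a Gaussian that fits the sublevel set $\{\operatorname{err}\le\phi\}$. If that set were known, a perturbed leader restricted to it would need $\phi^2d^2/\varepsilon^4$ further queries. Balancing the two costs gives $m^{1/3}d^{5/3}/\varepsilon^{8/3}$.

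*The unknown sublevel set.* The Gaussian describes the set only on average, so the leader has to be located through further queries. Locating it to accuracy $\varepsilon$ would use up the entire saving. We interleave small gradient steps that keep the mean squared gradient norm of order $\varepsilon/\phi$. Errors as large as $\sqrt{\phi\varepsilon}$ in the leader then become harmless.

**Proof Organization.** Section 2 states the main lemmas and deduces both theorems. Section 3 proves the lemmas. Section 4 treats parametric families and records what remains open.

**Statement on AI use.** This paper was written by an AI system.

## 2 Proof of Main Results

**Notation.** The letter $Z$ denotes a standard Gaussian vector. We prove the upper bounds for $\mathcal A=\mathbb R^d$ and the lower bounds for $\mathcal A=\mathbb B$. Section 2.3 supplies the other two cases.

Fix a coarse level $\phi\in(0,1/2]$. Put $L=C_0\log^{C_0}(ed/\phi)$ for a large constant $C_0$, and $\kappa=\phi/(dL)$. Let $h(x)$ be the average of $f$ over $x+\phi\mathbb B$. Then $h$ is convex and $f\le h\le f+\phi$. For $v$ uniform on the unit sphere,
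$$\nabla h(x)=\frac d\phi\,\mathbb E[f(x+\phi v)\,v].\tag{1}$$

**Preconditioners.** A *preconditioner* is a pair $P=(b,\Sigma)$ with $b\in\mathbb B$ and $\frac{\phi^2}dI_d\preceq\Sigma\preceq5I_d$. It defines random vectors $\zeta\sim N(b,\Sigma)$ and $V\sim N(0,\kappa^2\Sigma^{-1})$, and $\mathbb E\|V\|^2=\kappa^2\operatorname{Tr}\Sigma^{-1}\le1$. Its *defect* is
$$D_f(P)=\big(\mathbb Ef(\zeta)-f_\star\big)+\Big(f_\star+\mathbb E\max_{x\in\mathbb B}\{\langle V,x\rangle-f(x)\}\Big).$$
Both brackets are nonnegative. The first is small when $\zeta$ stays where $f$ is small. The second is small when that region has small width. The next lemma is the only place where the learner uses $\mathcal G$.

**Lemma 4 (Learning a Preconditioner).** *Let $|\mathcal G|\le2^m$ with $m\ge1$. There is a learner that makes $O(md/\phi^4)$ queries and, for every $f\in\mathcal G$, incurs expected regret $O(md/\phi^3)$ and returns $P$ with $\mathbb ED_f(P)\le C\phi$.*

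**Optimization with a Preconditioner.** The second stage works for every Lipschitz convex function.

**Lemma 5 (One Pass).** *Given $P$, a point $x_{\rm in}\in\mathbb R^d$ and $0<\varepsilon\le\phi^3$, there is a procedure that makes*
$$O\left(\frac{L^2\phi^2d^2}{\varepsilon^4}\right)\text{ fine queries}\qquad\text{and}\qquad O\left(\frac{d^2\log^2(1/\varepsilon)}{\phi^6\varepsilon^2}\right)\text{ coarse queries}.$$
*The coarse queries lie in $2\mathbb B$. For every $f\in\mathcal F_d(\mathbb R^d)$, both the expected error of the output and the average expected error of the fine queries are at most*
$$\tfrac14\operatorname{err}(x_{\rm in})+C\varepsilon\big(1+D_f(P)/\phi\big).$$

**Compressing a Hard Prior.** The next lemma is a form of soft covering (Han and Verdú, 1993) that holds for all adaptive learners at once. We write $\mathrm I_\pi$ for mutual information under the prior $\pi$.

**Lemma 6 (Subsampling).** *Let $\pi$ be a prior on $1$-Lipschitz functions on $\mathbb B$ with $f(0)=0$. For every $n$, $I\ge0$ and $\delta\in(0,1/2)$, there is a set $\mathcal G$ of functions in its support with*
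$$\log|\mathcal G|\le C\delta^{-1}\big(I+\log(edn/\delta)\big)$$
*and the following property. For every learner with $\mathrm I_\pi(f;\mathcal H_n)\le I$ and every event $A\in\mathcal H_n$,*
$$\mathbb P_\pi(A)\le\max_{f\in\mathcal G}\mathbb P_f(A)+5\delta.$$

We apply it to the family of Rajaraman and Han in dimension $2d$. For $\theta=(W,u)$ and $a=(a^1,a^2)$, this family is
$$f_\theta(a)=\varepsilon\operatorname{softmax}\Big(\tfrac1r\big\|Wa^1-\tfrac r{8\varepsilon}a^2\big\|,\ \tfrac12\|a^1-u\|^2-\tfrac12\|u\|^2\Big),$$
where $\operatorname{softmax}(s,t)=\log\frac{e^s+e^t}2$ and $\max\{16\varepsilon,d^{-100}\}\le r\le1$. Under their prior $\pi$, all entries are independent. Those of $W$ are $N(0,1/d)$ and those of $u$ are $N(0,1/(16d))$. Errors are measured from the global minimum $f_\star=\varepsilon\operatorname{softmax}(0,-\|u\|^2/2)$. We use three of their results, valid for large $d$ and a universal $c_0\in(0,1)$.

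- **(RH1)** We have $f_\theta(0)=0$. If $\|W\|_{\rm op}\le4$ and $\|u\|\le3/8$, then $f_\theta\in\mathcal F_{2d}(\mathbb B)$ and its global minimizer lies in $\mathbb B$ (their Appendices A and C).
- **(RH2)** A learner with fewer than $c_0\min\{d^{5/2}/\varepsilon^2,\,d^2/(\varepsilon r)^2\}$ queries has Bayes error at least $c_0\varepsilon$ (their Section 2.1).
- **(RH3)** Every learner has Bayes regret at least $c_0\min\{n\varepsilon,\,d^{8/3}/\varepsilon,\,d^2/(\varepsilon r^2)\}$ (their Section 2.2).

**Lemma 7 (Information Leaked by the Tube).** *Every learner on $\mathbb B$ satisfies $\mathrm I_\pi(\theta;\mathcal H_n)\le n\varepsilon^2/(r^2d)$. If its Bayes regret is at most $R$, then also*
$$\mathrm I_\pi(\theta;\mathcal H_n)\le C\Big(d+\frac{\varepsilon R}{rd}\Big)\log(edn).$$

### 2.1 Upper Bounds

Fix $\varepsilon\le\phi^3$ and obtain $P$ from Lemma 4. Starting at the origin, run $S=\lceil\log_2(1/\varepsilon)\rceil$ passes of Lemma 5 with accuracies $\varepsilon_i=\min\{\phi^3,2^{S-i}\varepsilon\}$. Each pass starts from the output of the previous one.

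The expected errors of the outputs satisfy $\Delta_0\le1$ and $\Delta_i\le\Delta_{i-1}/4+C\varepsilon_i$. By induction, $\Delta_i\le2C\cdot2^{S-i}\varepsilon$. The last output thus has expected error $O(\varepsilon)$, and the number of queries is
$$\widetilde O\left(\frac{md}{\phi^4}+\frac{d^2}{\phi^6\varepsilon^2}+\frac{\phi^2d^2}{\varepsilon^4}\right).\tag{2}$$

**Upper bound in Theorem 1.** Take $\phi=\max\{(m\varepsilon^4/d)^{1/6},\varepsilon^{1/4}\}$, so that $\varepsilon\le\phi^3$. If $\phi\le1/2$, then (2) is $\widetilde O(\phi^2d^2/\varepsilon^4)$. This is the claim, after rescaling $\varepsilon$ by a constant. If $\phi>1/2$, the claim follows from Flaxman et al. (2005). $\square$

**Upper bound in Theorem 2.** Run the same procedure and play its output in all remaining rounds. Reaching the horizon earlier only reduces the regret.

Each coarse query costs at most $3$. The fine queries of a pass with $\varepsilon_i=2^{S-i}\varepsilon$ cost $\widetilde O(\phi^2d^2/\varepsilon_i^3)$ in total. Every other pass makes $\widetilde O(d^2/\phi^{10})\le\widetilde O(d^2/(\phi^6\varepsilon^2))$ fine queries of average cost $O(1)$. The regret is therefore
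$$\widetilde O\left(\frac{md}{\phi^3}+\frac{d^2}{\phi^6\varepsilon^2}+\frac{\phi^2d^2}{\varepsilon^3}+n\varepsilon\right).$$
Put $\varepsilon_0=\sqrt d\,n^{-1/4}$, $m_\star=n^{3/4}/\sqrt d$ and $\varepsilon=\sqrt\phi\,\varepsilon_0$. The bound becomes
$$\sqrt d\,n^{3/4}\cdot\widetilde O\left(\frac m{m_\star\phi^3}+\frac{\varepsilon_0}{\phi^7}+\sqrt\phi\right).$$
Take $\phi=\max\{(m/m_\star)^{2/7},\varepsilon_0^{2/15}\}$. Then $\varepsilon\le\phi^3$ and the last term dominates, which gives the claim. The case $\phi>1/2$ is again covered by Flaxman et al. $\square$

### 2.2 Lower Bounds

We work in dimension $2d$, and handle an odd dimension by ignoring one coordinate. Fix $\delta=c_0/13$ and take $d$ large. The minimum of $f_\theta$ is close to the known number $v_0=\varepsilon\operatorname{softmax}(0,-1/32)$, because $|f_\star-v_0|\le\varepsilon\,|\|u\|^2-1/16|$. In particular, $\mathbb E_\pi|f_\star-v_0|\le\delta\varepsilon$. This lets us express a learner's failure as an event of its history.

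Let $\pi'$ be $\pi$ conditioned on the event that $\|W\|_{\rm op}\le4$ and $|\|u\|^2-1/16|\le\delta^2$. This event has probability at least $1-\delta$. It is a function of $\theta$, so the chain rule gives $\mathrm I_{\pi'}(\theta;\mathcal H_n)\le2\,\mathrm I_\pi(\theta;\mathcal H_n)$.

Now apply Lemma 6 to $\pi'$, using (RH1). For any $n$ and $I$, we obtain $\mathcal G\subseteq\mathcal F_{2d}(\mathbb B)$ with $\log|\mathcal G|\le C(I+\log(edn))$. Its members satisfy $|f_\star-v_0|\le\delta^2\varepsilon$, and
$$\mathrm I_\pi(\theta;\mathcal H_n)\le I\quad\Longrightarrow\quad\mathbb P_\pi(A)\le\max_{f\in\mathcal G}\mathbb P_f(A)+6\delta\quad\text{for all }A\in\mathcal H_n.\tag{3}$$

**Lower bound in Theorem 1.** Let $r=\max\{16\varepsilon,k^{-1/4}\}$, and let $n$ be the largest even integer below $c_0d^2/(\varepsilon r)^2$. Since $r^{-2}\le\sqrt d$, (RH2) applies to $n$ queries. By Lemma 7, every learner has information at most $d/r^4\le kd$. Take $\mathcal G$ from (3) with $I=kd$.

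Suppose a learner with $n/2$ queries has expected error at most $\delta^2\varepsilon$ on all of $\mathcal G$. Query its output another $n/2$ times, and let $\bar Y$ be the average observation. Its noise has standard deviation $\sqrt{2/n}\le\delta^2\varepsilon$. On the event $A=\{\bar Y>v_0+\delta\varepsilon\}$, replace the output by $0$.

Markov's inequality gives $\mathbb P_f(A)\le3\delta$ for $f\in\mathcal G$, so $\mathbb P_\pi(A)\le9\delta$. Since $f_\theta(0)-v_0\le\varepsilon$, the modified learner has Bayes error at most
$$\delta\varepsilon+\delta^2\varepsilon+\varepsilon\,\mathbb P_\pi(A)+\mathbb E_\pi|f_\star-v_0|\le12\delta\varepsilon.$$
This contradicts (RH2). Rescaling $\varepsilon$ by a constant finishes the proof. $\square$

**Lower bound in Theorem 2.** Let
$$\varepsilon=\tfrac1{16}\min\{\sqrt d\,n^{-1/4},\ k^{1/3}d\,n^{-1/2}\},\qquad r=\max\{16\varepsilon,k^{-1/3}\}.$$
Then $n\varepsilon^2r^2\le d^2$ and $n\varepsilon^2\le d^{8/3}$, so (RH3) gives Bayes regret at least $c_0n\varepsilon$. Also $n\varepsilon\ge d\sqrt n/16$ and $n\varepsilon^2/(rd)\le kd$. By Lemma 7, any learner with Bayes regret at most $2n\varepsilon$ has information at most $I=Ckd\log n$. Take $\mathcal G$ from (3) with this $I$.

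Suppose a learner has regret at most $\delta^2n\varepsilon$ on all of $\mathcal G$. Stop it as soon as $\sum_{s\le t}(Y_s-v_0)>\delta n\varepsilon$, and play $0$ from then on. Let $A$ be the event that it is stopped. For $f\in\mathcal G$, the inequalities of Markov and Doob give
$$\mathbb P_f(A)\le\frac{2\delta^2n\varepsilon+2\sqrt n}{\delta n\varepsilon}\le3\delta.$$
Under $\pi$, the expected overshoot at the stopping time is $O(\sqrt{\log n})\le\delta n\varepsilon$. By optional stopping, the modified learner has Bayes regret at most
$$2\delta n\varepsilon+n\varepsilon\,\mathbb P_\pi(A)+n\,\mathbb E_\pi|f_\star-v_0|\le\big(3\delta+\mathbb P_\pi(A)\big)n\varepsilon.$$
This is at most $2n\varepsilon$, so (3) applies and gives $\mathbb P_\pi(A)\le9\delta$. The Bayes regret is then at most $12\delta n\varepsilon$, which contradicts (RH3). $\square$

### 2.3 Completing the Proofs: Moving between Action Spaces

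For $f\in\mathcal F_d(\mathbb B)$ and $x\in\mathbb R^d$, put $\rho=\max\{1,\|x\|\}$ and
$$\widetilde f(x)=f(x/\rho)+3\rho+\rho^{-1}-4.$$
We claim that $\widetilde f$ is convex and $4$-Lipschitz. Since $f$ is a supremum of affine functions of slope at most $1$, it suffices to treat $f=\langle a,\cdot\rangle$ with $\|a\|\le1$.

Outside the ball, consider a direction whose radial and tangential parts have lengths $s$ and $t$. The second derivative of $\widetilde f$ in this direction is at least
$$\frac{2s^2}{\rho^3}+\frac{2t^2}\rho-\frac{t^2+2st}{\rho^2}\ge0.$$
At a point $x$ of the unit sphere, the gradient jumps by the outward vector $(2-\langle a,x\rangle)x$. The gradient never has norm above $\sqrt{10}$. This proves the claim.

One query to $f$, with independent noise added, simulates one query to $\widetilde f/4\in\mathcal F_d(\mathbb R^d)$. Moreover, $f(x/\rho)-f_\star\le\widetilde f(x)-\min\widetilde f$. Hence, up to a factor of $4$, upper bounds pass from $\mathbb R^d$ to $\mathbb B$ and lower bounds pass from $\mathbb B$ to $\mathbb R^d$. This completes Theorems 1 and 2.

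## 3 Proofs of Main Lemmas

### 3.1 Proof of Lemma 4

We use the $MM^*$ estimate for convex bodies that need not be symmetric (Milman, 2015; Bizeul and Klartag, 2025). It states that every convex body in $\mathbb R^d$ can be written as $b+TK_0$, with $T$ invertible and $0\in\operatorname{int}K_0$, so that
$$\mathbb E\|Z\|_{K_0}\cdot\mathbb E\max_{x\in K_0}\langle Z,x\rangle\le Cd\log^C(ed).\tag{4}$$
Here $\|\cdot\|_{K_0}$ is the gauge of $K_0$.

A nonnegative sublinear function $p$ is the support function of a set containing $0$, so it is $\sqrt{2\pi}\,\mathbb Ep(Z)$-Lipschitz. With $\ell=C\log(e/\phi)$, Gaussian concentration therefore gives
$$\mathbb Ep(Z)\le s/\ell\quad\Longrightarrow\quad\mathbb E(p(Z)-s)_+\le s\phi.\tag{5}$$

**Rounding a known function.** Let $\bar f$ be a known $1$-Lipschitz convex function, and let $\bar h$ be its average over balls of radius $\phi$. Let $x_0$ minimize $\bar h$ on $\mathbb B$. Put
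$$\mu=\bar h(x_0),\qquad K=\{x\in\mathbb B:\bar h(x)\le\mu+\phi\}.$$
Write $K=b+TK_0$ as in (4), scaled so that $\mathbb E\|Z\|_{K_0}=1/\ell$. Define
$$\Sigma=TT^\top+\frac{\phi^2}dI_d.$$
With probability at least $3/4$ we have $b+TZ\in\mathbb B$. This forces $\|T\|_{\rm op}\le2$, so $P=(b,\Sigma)$ is a preconditioner. The distance from $b+TZ$ to $K$ is at most $2(\|Z\|_{K_0}-1)_+$. By (5),
$$\mathbb E\operatorname{dist}(\zeta,K)\le3\phi.\tag{6}$$

Let $\omega=\max_{x,x'\in K}\langle2V,x-x'\rangle$. Since $\Sigma^{-1}\preceq(TT^\top)^{-1}$, Jensen's inequality and (4) give
$$\mathbb E\omega\le4\kappa\,\mathbb E\max_{x\in K_0}\langle Z,x\rangle\le\phi/\ell,$$
provided $C_0$ is large. By (5), the variable $\Xi=\phi+\frac2\phi(\omega-\phi)_+$ has mean at most $3\phi$.

For $x\in\mathbb B$, let $t=\max\{1,(\bar h(x)-\mu)/\phi\}\le2/\phi$. Convexity gives $x_0+(x-x_0)/t\in K$, and hence
$$\langle2V,x-x_0\rangle\le t\omega\le\bar h(x)-\mu+\Xi.$$
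Let $\bar x$ be the almost surely unique maximizer of $\langle V,x\rangle-\bar h(x)$ on $\mathbb B$. It satisfies $\bar h(\bar x)-\mu\le\langle V,\bar x-x_0\rangle$. By the last display, both sides are at most $\Xi$. Thus
$$\mathbb E\bar h(\bar x)\le\mu+3\phi,\qquad\mathbb E[\langle V,\bar x\rangle-\bar h(\bar x)]\le3\phi-\mu.\tag{7}$$

**Passing to the true function.** Adding a constant to $\bar f$ changes none of $x_0$, $K$, $P$ and $\bar x$. For the analysis we may therefore assume $\bar f(x_0)=f(x_0)$.

Define a random action $a$ as follows. With probability $1/2$ it is the projection of $\zeta$ onto $K$. Otherwise it is $\bar x+\phi v$, with $v$ uniform on the unit sphere. Put
$$\beta^2=\mathbb E\big(\bar f(a)-f(a)\big)^2.$$
By (6), $\mathbb Ef(\zeta)\le\mu+C\phi+C\beta$. By (1) and Cauchy–Schwarz in each fixed direction,
$$\mathbb E\|\nabla h(\bar x)-\nabla\bar h(\bar x)\|\le C\sqrt d\,\beta/\phi.$$
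Lipschitzness gives $\mathbb E|h(\bar x)-\bar h(\bar x)|\le C\beta+2\phi$.

For $x\in\mathbb B$, optimality of $\bar x$ gives $\langle V-\nabla\bar h(\bar x),x-\bar x\rangle\le0$. Using $f\ge h-\phi$ and the tangent plane of $h$ at $\bar x$, we get
$$\langle V,x\rangle-f(x)\le\langle V,\bar x\rangle-h(\bar x)+2\|\nabla h(\bar x)-\nabla\bar h(\bar x)\|+\phi.$$
Write $\chi=\phi+\sqrt d\,\beta/\phi$. By (7),
$$-f_\star\le\mathbb E\max_{x\in\mathbb B}\{\langle V,x\rangle-f(x)\}\le C\chi-\mu.$$
In particular, $\mu\le f_\star+C\chi$. We also have $f(x_0)\le\mu$ and, by (7), $\mathbb Ef(a)\le\mu+C\phi+\beta$. Together these bounds give
$$D_f(P)+\mathbb E\operatorname{err}(a)+\operatorname{err}(x_0)\le C\big(\phi+\sqrt d\,\beta/\phi\big).\tag{8}$$

**The learner.** Let $p_1$ be uniform on $\mathcal G$, and run $n_0=\lceil md/\phi^4\rceil$ rounds. In round $t$, apply the construction to $\bar f=\sum_gp_t(g)\,g$. Query $a$ and $x_0$, let $Y$ be the difference of the two observations, and update
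$$p_{t+1}(g)\propto p_t(g)\exp\big(-\tfrac18(Y-g(a)+g(x_0))^2\big).$$
Let $\Delta(g)=(g-f)(a)-(g-f)(x_0)$, so that $|\Delta(g)|\le6$. Let $\xi\sim N(0,2)$ be the noise in $Y$. Then
$$\frac{p_t(f)}{p_{t+1}(f)}=\sum_gp_t(g)\,e^{-\Delta(g)^2/8+\Delta(g)\xi/4}.$$
Conditionally on the past, Jensen's inequality gives
$$\mathbb E\log\frac{p_t(f)}{p_{t+1}(f)}\le\mathbb E\log\sum_gp_t(g)\,e^{-\Delta(g)^2/16}\le-c\,\mathbb E\sum_gp_t(g)\Delta(g)^2\le-c\beta_t^2.$$
Telescoping yields $\sum_t\mathbb E\beta_t^2\le Cm$. The average of $\mathbb E\beta_t$ is therefore at most $C\phi^2/\sqrt d$. Return the preconditioner of a uniformly random round. Both claims now follow from (8). $\square$

### 3.2 Proof of Lemma 5

The procedure couples gradient steps with an online learner, in the spirit of Allen-Zhu and Orecchia (2017). The online learner is a perturbed leader (Kalai and Vempala, 2005), whose perturbation stands in for the noise still to come (Rakhlin et al., 2012). Its potential is built from the unknown function:
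$$\Phi(y)=\max_{x\in\mathbb B}\Big\{\langle y,x\rangle-h(x)-\frac\phi2\|x\|^2\Big\}.$$
The gradient $\nabla\Phi(y)$ is the maximizer, and it is $1/\phi$-Lipschitz in $y$. We evaluate it by multilevel Monte Carlo (Giles, 2008; Asi et al., 2021).

**Lemma 8.** *For $y\in\mathbb R^d$, $s\in[0,1]$ and $\tau\in(0,1/2]$, one can use $O(d^2\log^2(1/\tau)/(\phi^4\tau^2))$ queries in $2\mathbb B$ to compute $\widehat X\in\mathbb B$ with*
$$\mathbb E\|\widehat X-\mathbb E\nabla\Phi(y+sV)\|^2\le\tau^2.$$

*Proof.* Fix $y'$ and put $z^*=\nabla\Phi(y')$. By (1), querying $z\pm\phi v$ gives an unbiased estimate of $\nabla h(z)$ with second moment $O(d^2/\phi^2)$. Run projected stochastic gradient descent on $h(z)+\frac\phi2\|z\|^2-\langle y',z\rangle$ over $\mathbb B$, with step sizes $1/(\phi i)$.

The point $z^*$ is fixed by the exact projected step. When we compare the two steps, $y'$ cancels, and strong convexity gives
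$$\mathbb E\|z_{i+1}-z^*\|^2\le\Big(1-\frac2i\Big)\mathbb E\|z_i-z^*\|^2+\frac\Gamma{i^2},\qquad\Gamma=\frac{Cd^2}{\phi^4}.$$
By induction, the mean squared error after $i$ steps is at most $\Gamma/i$.

Now draw $V$ and set $y'=y+sV$. Let $z^{(l)}$ be the iterate after $\lceil2^l\Gamma\rceil$ steps, with $z^{(-1)}=0$. Then $\mathbb E\|z^{(l)}-z^{(l-1)}\|^2\le6\cdot2^{-l}$. Put $q=\lceil\log_2(2/\tau^2)\rceil$. For each $l=0,\dots,q$, average $12(q+1)2^{q-l}$ independent copies of $z^{(l)}-z^{(l-1)}$, and add these averages.

The sum has squared bias at most $2^{-q}$ and variance at most $2^{-q-1}$. It uses $O(q^22^q\Gamma)$ queries. Projecting it onto $\mathbb B$ does not increase the error. $\square$

**Smoothing.** Write $D=D_f(P)$, $\alpha=\varepsilon/\phi\le\phi^2$ and $\sigma=\varepsilon/\sqrt d$. Define
$$F(x)=\mathbb Ef(x+\alpha\Sigma^{1/2}Z).$$
This function is convex, $1$-Lipschitz and at least $f$. Since $\alpha^2\Sigma\succeq\sigma^2I_d$, Gaussian integration by parts gives
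$$\|\nabla^2F\|_{\rm op}\le\sqrt d/\varepsilon,\qquad\operatorname{Tr}\nabla^2F\le d/\varepsilon.\tag{9}$$
Put $x^\circ=(1-\alpha)x^\star+\alpha b\in\mathbb B$ and $x_1=(1-\alpha)x_{\rm in}+\alpha b$. By convexity of $f$,
$$F(x^\circ)\le f_\star+\alpha D,\qquad F(x_1)\le f_\star+\operatorname{err}(x_{\rm in})+\alpha D.\tag{10}$$

We use two unbiased estimators of $\nabla F(x)$. Each takes two fine queries, with observations $Y_\pm$. Below, $\xi\sim N(0,1/2)$ denotes half the difference of their noises.

- *Isotropic.* Draw $Z$ and an independent $w\sim N(0,\alpha^2\Sigma-\sigma^2I_d)$, and query $x+w\pm\sigma Z$. Set
$$\widehat g=\frac{Y_+-Y_-}{2\sigma}Z=s+\frac\xi\sigma Z.$$
- *Preconditioned.* Draw $Z$ and query $x\pm\alpha\Sigma^{1/2}Z$. Set
$$\widetilde g=\frac{Y_+-Y_-}{2\alpha}\Sigma^{-1/2}Z=s'+\frac\xi\alpha\Sigma^{-1/2}Z.$$

Here $s$ and $s'$ are the noiseless parts. In both cases the noiseless difference quotient is an odd $O(1)$-Lipschitz function of $Z$, so its fourth moment is $O(1)$. By Cauchy–Schwarz,
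$$\mathbb E\|s\|^2\le Cd,\qquad\mathbb E\|s'\|^2\le C\operatorname{Tr}\Sigma^{-1}.\tag{11}$$
Each of the four queries has mean loss $F(x)$.

**The procedure.** Set
$$J=\Big\lceil\frac8{\phi\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac1{J\alpha^4\kappa^2}\Big\rceil,\qquad N=JB,\qquad\eta=\sqrt{2N}\,\alpha\kappa.$$
Then $B\ge\alpha^{-2}$, and $N$ lies between $L^2\phi^2d^2/\varepsilon^4$ and twice that number. It follows that $1/\alpha\le\eta\le2/\alpha$.

Split $\{1,\dots,N\}$ into consecutive blocks $T_0,\dots,T_{J-1}$ of length $B$. Define
$$U_j(y)=\mathbb E\,\Phi\big(y+\sqrt{1-j/J}\,V\big),\qquad j=0,\dots,J.$$
Starting from $y_0=0$ and $x_1$, do the following in block $j$.

1. Apply Lemma 8 with $\tau^2=\phi\varepsilon$ to compute an approximation $\widehat X_j$ of $X_j=\nabla U_j(y_j)$. These are the coarse queries.
2. For $t\in T_j$, form independent estimates $\widehat g_t$ and $\widetilde g_t$ of $g_t=\nabla F(x_t)$, and set
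$$x_{t+1}=x_t+\frac4N(\widehat X_j-x_t)-\frac\phi N\widehat g_t.$$
3. Set $y_{j+1}=y_j-\frac\eta N\sum_{t\in T_j}\widetilde g_t$.

The output is $\frac1N\sum_{t\le N}x_t$, and the query counts are as claimed. Define
$$\bar F=\frac1N\sum_{t\le N}\mathbb EF(x_t),\qquad\mathcal E=\frac1N\sum_{t\le N}\mathbb E\|g_t\|^2,\qquad G_j=\frac1N\sum_{t\in T_j}g_t.$$
Both errors in the lemma are at most $\bar F-f_\star$, so it remains to bound this quantity.

**Descent.** The step $x_{t+1}-x_t$ is the sum of
$$e_1=\frac4N(x^\circ-x_t),\qquad e_2=\frac4N(\widehat X_j-x^\circ)-\frac\phi Ns,\qquad e_3=-\frac{\phi\xi}{N\sigma}Z.$$
By convexity, $F(x_{t+1})\le\frac13\sum_iF(x_t+3e_i)$. We bound the three terms conditionally on the past. Convexity again gives
$$F(x_t+3e_1)-F(x_t)\le\frac{12}N\big(F(x^\circ)-F(x_t)\big).$$
The first bound in (9), together with (11), gives
$$\mathbb EF(x_t+3e_2)-F(x_t)\le\frac{12}N\langle g_t,\widehat X_j-x^\circ\rangle-\frac{3\phi}N\|g_t\|^2+\frac{Cd^{3/2}}{N^2\varepsilon}.$$
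Given $\xi$, the vector $e_3$ is an isotropic Gaussian. The heat equation and the second bound in (9) give
$$\mathbb EF(x_t+3e_3)-F(x_t)\le\frac{C\phi^2d^2}{N^2\varepsilon^3}.$$
Both remainders are at most $C\varepsilon/N$. Summing over $t$ and using $F(x_{N+1})\ge f_\star$, we obtain
$$4\big(\bar F-F(x^\circ)\big)+\phi\,\mathcal E\le F(x_1)-f_\star+4\sum_j\mathbb E\langle G_j,\widehat X_j-x^\circ\rangle+C\varepsilon.\tag{12}$$
Half of the term $\phi\mathcal E$ pays for the inexact leader. By Young's inequality and $\tau^2=\phi\varepsilon$,
$$4\sum_j\mathbb E\langle G_j,\widehat X_j-X_j\rangle\le\frac\phi2\mathcal E+8\varepsilon.\tag{13}$$

**Regret of the exact leader.** Condition on the earlier blocks and on the whole trajectory $(x_t)_{t\in T_j}$. This trajectory does not use the preconditioned estimates of block $j$, so those estimates remain independent and unbiased.

Their observation noise contributes $-\frac\eta{N\alpha}\Sigma^{-1/2}\sum_{t\in T_j}\xi_tZ_t$ to $y_{j+1}$. This vector equals $\nu V_j$, where $\nu^2=\frac2B\sum_{t\in T_j}\xi_t^2$, and $V_j$ is independent of $\nu$ with the law of $V/\sqrt J$. Moreover,
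$$\mathbb E(\nu-1)^2\le\mathbb E(\nu^2-1)^2=2/B\le2\alpha^2.$$
By (11), the centered noiseless parts contribute a vector with second moment at most $C\eta^2BN^{-2}\operatorname{Tr}\Sigma^{-1}\le C\alpha^2/J$. Under our conditioning, we can therefore write
$$y_{j+1}=y_j-\eta G_j+V_j+\varrho_j,\qquad\mathbb E\varrho_j=0,\quad\mathbb E\|\varrho_j\|^2\le\frac{C\alpha^2}J,\quad\mathbb E\|V_j\|^2\le\frac1J.$$

Put $y'=y_j-\eta G_j$. Since $\nabla U_{j+1}$ is $1/\phi$-Lipschitz,
$$U_{j+1}(y_{j+1})\le U_{j+1}(y'+V_j)+\langle\nabla U_{j+1}(y'),\varrho_j\rangle+\frac{\|V_j\|\|\varrho_j\|+\|\varrho_j\|^2}\phi.$$
The three terms on the right have conditional means $U_j(y')$, zero, and at most $C\alpha/(\phi J)\le C\phi/J$. Also,
$$U_j(y')\le U_j(y_j)-\eta\langle G_j,X_j\rangle+\frac{\eta^2}{2\phi}\|G_j\|^2.$$
Cauchy–Schwarz gives $\sum_j\mathbb E\|G_j\|^2\le\mathcal E/J$. Summing over $j$,
$$\mathbb E\Phi(y_J)\le\mathbb E\Phi(V)-\eta\sum_j\mathbb E\langle G_j,X_j\rangle+\frac{\eta^2\mathcal E}{2\phi J}+C\phi.$$
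Since $h\ge f$, we have $\mathbb E\Phi(V)\le D-f_\star$. On the other hand, (10) gives $h(x^\circ)\le f_\star+D+\phi$. Taking $x=x^\circ$ in the definition of $\Phi$ then yields
$$\mathbb E\Phi(y_J)\ge-\eta\sum_j\mathbb E\langle G_j,x^\circ\rangle-f_\star-D-2\phi.$$
We combine these bounds and use $1/\alpha\le\eta\le2/\alpha$ and the choice of $J$:
$$4\sum_j\mathbb E\langle G_j,X_j-x^\circ\rangle\le8\alpha D+C\varepsilon+\frac{4\mathcal E}{\varepsilon J}\le8\alpha D+C\varepsilon+\frac\phi2\mathcal E.\tag{14}$$

Insert (13) and (14) into (12). The terms in $\mathcal E$ cancel, and (10) gives
$$\bar F-f_\star\le\tfrac14\operatorname{err}(x_{\rm in})+C(\varepsilon+\alpha D).\qquad\square$$

### 3.3 Proof of Lemma 6

For a transcript $z=(a_t,Y_t)_{t\le n}$, define
$$\Lambda_f(z)=\frac{\exp\big(-\frac12\sum_t(Y_t-f(a_t))^2\big)}{\mathbb E_{g\sim\pi}\exp\big(-\frac12\sum_t(Y_t-g(a_t))^2\big)}.$$
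This ratio does not depend on the learner. Put $H=e^{(I+1)/\delta}$ and $y=1+\sqrt{2\log(2n/\delta)}$, and let $\mathcal Z=(\mathbb B\times[-y,y])^n$. For any learner, the transcript lies in $\mathcal Z$ with probability at least $1-\delta$.

**Choosing the list.** On $\mathcal Z$, moving each $a_t$ and $Y_t$ by at most $\rho$ changes $\log\Lambda_f$ by at most $4n(y+1)\rho$. It therefore changes $\Lambda_f\wedge H$ by at most $4Hn(y+1)\rho$. Choose $\rho$ to make this equal to $\delta$. The corresponding net $\mathcal N$ of $\mathcal Z$ satisfies $\log|\mathcal N|\le Cnd\log(Hn/\delta)$.

Draw $f_1,\dots,f_M$ independently from $\pi$, with $M=\lceil H^2\delta^{-2}\log(2|\mathcal N|)\rceil$. By Hoeffding's inequality and a union bound over $\mathcal N$, some realization satisfies
$$\frac1M\sum_i\Lambda_{f_i}(z)\ge\mathbb E_{f\sim\pi}[\Lambda_f(z)\wedge H]-3\delta\qquad\text{for all }z\in\mathcal Z.$$
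Let $\mathcal G=\{f_1,\dots,f_M\}$. It has the stated size.

**Comparing the histories.** Fix any learner. The law of its history under the uniform prior on the list has density $\frac1M\sum_i\Lambda_{f_i}$ with respect to its law under $\pi$. The total variation distance between these laws is
$$\mathbb E\Big(1-\frac1M\sum_i\Lambda_{f_i}(z)\Big)_+\le4\delta+\mathbb E_z\,\mathbb E_{f\sim\pi}(\Lambda_f(z)-H)_+\le4\delta+\mathbb P_\pi(\Lambda_f(z)>H).$$
The last probability is under the joint law of $(f,z)$. Under that law, $\log\Lambda_f(z)$ has mean $\mathrm I_\pi(f;\mathcal H_n)\le I$, and its negative part has mean at most $1/e$. Markov's inequality bounds the probability by $(I+1)/\log H=\delta$. $\square$

### 3.4 Proof of Lemma 7

We use two classical inequalities for a density $\rho$ on $\mathbb R^p$. The logarithmic Sobolev inequality (Gross, 1975) states that, for $\gamma=N(0,s^2I_p)$,
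$$\mathrm{KL}(\rho\,\|\,\gamma)\le\frac{s^2}2\,\mathbb E_\rho\|\nabla\log(\rho/\gamma)\|^2.$$
The inequality of Stam (1959) states that $\rho$ has differential entropy at least $\frac p2\log(2\pi ep/\mathcal J)$, where $\mathcal J=\mathbb E_\rho\|\nabla\log\rho\|^2$.

**Bound in terms of queries.** The score of the posterior relative to the prior is the martingale $\sum_t\xi_t\nabla_\theta f_\theta(a_t)$. We have $\|\nabla_Wf_\theta\|_F\le\varepsilon/r$ and $\|\nabla_uf_\theta\|\le\varepsilon$. After rescaling $W$ and $u$ to unit variance, the logarithmic Sobolev inequality gives
$$\mathrm I_\pi(\theta;\mathcal H_n)\le\frac{n\varepsilon^2}{2r^2d}+\frac{n\varepsilon^2}{32d}\le\frac{n\varepsilon^2}{r^2d}.$$

**Bound in terms of regret.** Given $(W,\mathcal H_n)$, the posterior of $u$ has expected Fisher information at most $16d^2+n\varepsilon^2$. Stam's inequality gives $\mathrm I_\pi(u;\mathcal H_n\mid W)\le\frac d2\log(1+n)$. It remains to bound $\mathrm I_\pi(W;\mathcal H_n)$.

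Let $\rho_t$ be the posterior density of $W$. Let $S_n=\nabla_W\log(\rho_n/\rho_0)$, viewed as a matrix, and let $\mathcal J$ be the Fisher information of $\rho_n$. Rajaraman and Han (2026, Section 3.2) show that $\mathbb E\mathcal J\le d^3+n\varepsilon^2/r^2\le d^3+n$.

In their Section 3.4, they construct adapted orthogonal projections $I_d=Q_0\succeq\dots\succeq Q_n$ and a positive semidefinite submartingale $M_t$. In their notation $M_t=\widetilde K_t-2I_d$, and we set their free threshold $\Lambda$ to $3$. Their estimates then read
$$\operatorname{Tr}(Q_{t-1}-Q_t)\le\operatorname{Tr}\big(M_t(Q_{t-1}-Q_t)\big),\qquad\mathbb E\big[\|S_nQ_n\|_F^2\mid\mathcal H_n\big]\le d^2\operatorname{Tr}M_n,$$
$$\mathbb E\operatorname{Tr}M_n\le\frac{\varepsilon^2}{r^2d^2}\sum_t\mathbb E\|Q_{t-1}a_t^1\|^2\le\frac{C\varepsilon R}{rd^2}.$$
Let $q=\operatorname{Tr}(I_d-Q_n)$ be the number of learned directions. Summing the first estimate and using the submartingale property gives
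$$\mathbb Eq\le\mathbb E\operatorname{Tr}M_n\le\frac{C\varepsilon R}{rd^2}.$$

Given $\mathcal H_n$, apply the chain rule to $\mathrm{KL}(\rho_n\|\rho_0)$, splitting $W$ into $W(I_d-Q_n)$ and $WQ_n$. These two parts are independent under $\rho_0$. By the logarithmic Sobolev inequality, the conditional divergence of $WQ_n$ is at most $\frac d2\operatorname{Tr}M_n$. Its expectation is at most $C\varepsilon R/(rd)$.

The part $W(I_d-Q_n)$ has dimension $dq$, Fisher information at most $\mathcal J$, and squared Frobenius norm at most $q\|W\|_{\rm op}^2$. By Stam's inequality, its divergence is at most
$$\frac{dq}2\Big(\log\mathcal J+\mathbb E\big[\|W\|_{\rm op}^2\mid\mathcal H_n\big]\Big).$$
Put $A=d(d^3+n)$. Since $\log\mathcal J\le\log A+\mathcal J/A$ and $q\le d$, we have $\mathbb E[q\log\mathcal J]\le(\mathbb Eq)\log A+1$. Likewise,
$$\mathbb E\big[q\|W\|_{\rm op}^2\big]\le16\,\mathbb Eq+d\,\mathbb E(\|W\|_{\rm op}^2-16)_+\le16\,\mathbb Eq+C.$$
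Adding these contributions proves the lemma. $\square$

## 4 Discussion

We first extend the upper bounds to infinite families, and then describe what our results leave unresolved.

### 4.1 Extension to Parametric Families

Suppose $\mathcal G\subseteq\mathcal F_d(\mathbb B)$ contains an $n^{-2}$-net of size $2^m$ in the supremum norm. Replacing $f$ by its nearest net point changes the law of an $n$-round history by at most $n^{-3/2}$ in total variation. The learner for the net therefore retains its guarantees on all of $\mathcal G$.

In particular, consider a family with $p$ real parameters, whose range and Lipschitz dependence on the parameters are polynomially bounded. It obeys our upper bounds with $m=O(p\log n)$. Hence the Gaussian matrix of Rajaraman and Han cannot be replaced by a sparse, circulant or Kronecker-structured one with $d^{2-\Omega(1)}$ parameters without weakening their bound at $n=d^{10/3}$. This remains true however the rest of the function is redesigned.

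### 4.2 Limitations and Open Questions

1. *Rates below the threshold.* Corollary 3 locates the threshold up to logarithms, but our bounds do not match below it. For estimation, the upper bound grows as $m^{1/3}$ and the lower bound as $m^{1/2}$. The terms that do not depend on $m$ come from the coarse queries of Lemma 5, and we do not expect them to be necessary.
2. *Long horizons.* Our lower bounds hold for all $n\ge d^2$, but we prove the matching necessity only for $n\le d^{10/3}$. It remains open whether regret $d^{4/3}\sqrt n$ requires $d^{2-o(1)}$ bits at much longer horizons.
3. *Computation.* Lemma 4 keeps a weight for each member of $\mathcal G$, so the resulting learner is not efficient in general.

Our learner gains about $\phi^4/d$ bits per query while it searches for a preconditioner. A learner that actively follows the flat directions of $f$ might gain $\phi^2/d$. Together with a cheaper evaluation of the leader, this would close the estimation gap.

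**Conjecture (Estimation with Few Hidden Bits).** *For $d\le m\le d^2$ and $0<\varepsilon\le c$,*
$$\mathfrak N_\varepsilon(d,m)=\widetilde\Theta\left(\min\left\{\frac{\sqrt m\,d^{3/2}}{\varepsilon^2},\frac{d^2}{\varepsilon^4}\right\}\right).$$
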